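\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Nst}{\mathcal N_{\rm st}}
\newcommand{\Nex}{\mathcal N_{\rm ex}}
\newcommand{\Nsim}{\mathcal N_{\rm sim}}
\def\argmin{\mathop{\rm argmin}}
\allowdisplaybreaks

\begin{document}
\title{The oracle complexity of following the regularization path\\ in nondifferentiable stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative regularization selects a minimizer of a convex function $f$ by following the minimizers of $f+\lambda h$, with $h$ strongly convex, as $\lambda$ decreases. For $\lambda_k$ of order $k^{-b}$, $0<b<1/2$, the bound of Amini and Yousefian on the mean squared distance to this path is at best of order $(k\lambda_k^2)^{-2/3}$. Any single point of the path can be found at the faster rate $(k\lambda_k^2)^{-1}$. We prove that the loss is unavoidable. No method that draws one stochastic subgradient per step follows the path of every problem at a rate of smaller order, even in dimension one and with problem-dependent constants. We also determine the black-box complexity of the path in Euclidean $\mathbf R^n$. For parameters in $[\lambda,2\lambda]$, with $\lambda$ small and fixed, and root mean square error $\varepsilon\to0$, it is $\Theta(\varepsilon^{-3})$ for stochastic subgradients with bounded second moments. It is $\Theta(\varepsilon^{-1}\min\{n,\varepsilon^{-2}\})$ for exact values and bounded subgradients. Both bounds are uniform in $n$. Hence, under noise or in high dimension, nothing beats solving each grid point from scratch by more than a constant factor in the worst case. In fixed dimension with exact information, a center of gravity method that keeps its cuts needs only ${\cal O}(n)$ calls per grid point on average.
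\end{abstract}

\section{Introduction}
Let $X\subset\mathbf R^n$ be compact and convex, let $f(x)\triangleq\EXP{F(x,\xi)}$ be convex, and let $h(x)\triangleq\EXP{H(x,\xi)}$ be strongly convex. Neither function needs to be differentiable. When $f$ has many minimizers, one of them is singled out by the selection problem
\begin{align}\label{def:SL}\tag{$P_f^h$}
\mbox{minimize}&\qquad h(x)\\
\mbox{subject to}&\qquad x\in\argmin_{y\in X}f(y).\notag
\end{align}
Its solution is the limit, as $\nu\downarrow0$, of the solution $x_\nu^*$ of
\begin{align}\label{def:reg}\tag{$P_\nu$}
\mbox{minimize}&\qquad \phi_\nu(x)\triangleq f(x)+\nu h(x)\\
\mbox{subject to}&\qquad x\in X.\notag
\end{align}
We call $\nu\mapsto x_\nu^*$ the regularization path. All the problems \eqref{def:reg} are built from the same two functions, so a subgradient obtained for one value of $\nu$ is valid information for every other value. Our goal is to determine how much work this sharing can save.

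\subsection{Example problems}
Two tasks require many points of the path.

\noindent(i) \textbf{Tracking a vanishing parameter:} The iterative regularized stochastic mirror descent (IR-SMD) method of Amini and Yousefian \cite{AY} takes one stochastic subgradient step on $\phi_{\lambda_k}$ at iteration $k$, with
\begin{align}\label{schedule}
\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad \lambda_k=\frac{\lambda_0}{(k+1)^b}
\end{align}
as stepsize and regularization parameter. Its convergence is proved by showing that the iterates stay near the path. Propositions 2(c) and 3(ii) of \cite{AY} give
\begin{align}\label{AYbound}
\EXP{\|x_{k+1}-x^*_{\lambda_k}\|^2}={\cal O}(\gamma_k/\lambda_k)\qquad\mbox{if } 0<b<a,\ \ a+b<1,\ \ 3a+b<2 .
\end{align}
The last restriction keeps the exponent $a-b$ below $\frac23(1-2b)$. Without it, the exponent could approach $1-2b$, which is what $k$ steps devoted to the single problem $(P_{\lambda_k})$ achieve. The restriction enters \cite{AY} through a technical estimate, and one may ask whether a better proof or a better method removes it.

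\noindent(ii) \textbf{Tuning a regularized loss:} When $f$ is an expected or empirical loss, $\nu$ is often chosen by comparing the solutions of \eqref{def:reg} over an interval. The usual procedure solves the problems on a grid and starts each run from the previous solution.

\subsection{Existing methods}
\subsubsection{Iterative regularization}
After \cite{AY}, simultaneous rates for the two objective values of \eqref{def:SL} were obtained in \cite{KY,SBY}. Zhang et al.\ \cite{Zhang} proved nearly matching upper and lower bounds for such guarantees with exact oracles. Stochastic gradient methods with decaying Tikhonov regularization are analyzed in \cite{TY,KWD} for smooth problems. These results measure progress toward the limit problem. They do not give lower bounds for following the path.

\subsubsection{Grid methods}
Giesen et al.\ \cite{Giesen} showed that ${\cal O}(\eta^{-1/2})$ points suffice to represent a path with objective error $\eta$, and that this number can be necessary; see also \cite{MY,Ndiaye}. These bounds count points. They leave open whether the number of points must be multiplied by the cost of one solve.

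\subsubsection{Methods that share work along the path}
Dong, Grigas and Gupta \cite{DGG} point out that grid methods make little use of gradients computed at neighboring parameters. They learn the whole path in one stochastic gradient run, and improve on grid methods when the objective and the path are sufficiently smooth. The assumptions of \cite{AY} provide only a Lipschitz path.

\subsubsection{Optimization under drift}
The exponent $2/3$ appears in upper bounds for tracking a drifting minimizer \cite{CDH}, and lower bounds are known when an adversary changes the objective over time \cite{BGZ}. Those lower bounds do not apply here. The functions $f$ and $h$ never change, the schedule is known, and a method may work ahead on any future parameter.

\begin{table}[t]
\centering
\caption{Oracle calls for error $\varepsilon\to0$ at one parameter and on $[\lambda,2\lambda]$, for fixed $\lambda\le C_F/C_H$}
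\label{table1}
\smallskip
\begin{tabular}{l|c|c}
Oracle & One parameter (classical \cite{NY}) & Whole interval (this work)\\ \hline\hline
Stochastic, any $n$ & ${\cal O}(\varepsilon^{-2})$ & $\Theta(\varepsilon^{-3})$\\
Exact, $n\ge\varepsilon^{-2}$ & ${\cal O}(\varepsilon^{-2})$ & $\Theta(\varepsilon^{-3})$\\
Exact, $n<\varepsilon^{-2}$ & ${\cal O}(n\log(1/\varepsilon))$ & $\Theta(n/\varepsilon)$\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}
We work with the problem class of \cite{AY} in the Euclidean norm, where $C_F^2$ and $C_H^2$ bound the second moments of the subgradients. The lower bounds cover all adaptive randomized methods, and they hold when $X$ is a ball and $h$ is a known multiple of $\|x\|^2$.

First, we determine the stochastic complexity of the path up to absolute constants, for any set of parameters in $[\lambda,2\lambda]$ with $\lambda\le C_F/C_H$ and any sufficiently small error (Theorem \ref{thm:st}). It is the number of distinguishable parameters times the cost of one solve.

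Second, we treat exact oracles (Theorem \ref{thm:ex} and Table \ref{table1}). In high dimension the same product is necessary, so the barrier does not come from noise alone. In low dimension sharing does help: on an interval, Algorithm \ref{alg} pays the logarithmic factor of the cutting plane method only once. Our bounds for intervals match up to this additive cost of a single solve.

Third, we show that $3a+b=2$ is the exact boundary for \eqref{AYbound} (Theorem \ref{thm:track}). For $0<b<1/2$, IR-SMD on this boundary has the optimal tracking rate. Beyond it, \eqref{AYbound} fails for every stochastic subgradient method on some fixed one-dimensional problem.

We are not aware of earlier oracle lower bounds for the path in this class. The tools are borrowed. The stochastic bound adapts the cube root lower bound for monotone function estimation \cite{Kiefer}, using Assouad's method \cite{Tsybakov} with adaptive queries as in \cite{CWN,RR}. The exact bound uses the hidden sign functions of \cite{NY} and the sign guessing argument of \cite{BGP}. What is new is the placement of many independent hard problems along the path of one convex function, and the amortized analysis of Algorithm \ref{alg}.

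Section \ref{sec:prel} defines the oracle models. Section \ref{sec:alg} describes the methods and Section \ref{sec:conv} bounds their cost. Section \ref{sec:rate} contains the lower bounds and the main theorems, and Section \ref{sec:rem} concludes.

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, $[x]_t$ is the $t$th coordinate of $x$, and $s_+\triangleq\max\{s,0\}$. We set ${\rm sign}(0)=1$. A set of scalars is $s$-separated if distinct elements differ by at least $s$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

\section{Preliminaries}\label{sec:prel}
We begin with the Euclidean case of Assumption 1 in \cite{AY}.

\begin{assumption}[{\bf Problem class}]\label{A1} The data satisfy:
\begin{itemize}
\item[(a)] $X\subset\mathbf R^n$ is a nonempty compact convex set.
\item[(b)] On $X$, $f$ is convex and $h$ is strongly convex with modulus $\mu_h>0$.
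\item[(c)] At every $x\in X$, the subgradients $g_F(x,\xi)\in\partial F(x,\xi)$ and $g_H(x,\xi)\in\partial H(x,\xi)$ have means $g_f(x)\in\partial f(x)$ and $g_h(x)\in\partial h(x)$, and
\[
\EXP{\|g_F(x,\xi)\|^2}\le C_F^2,\qquad \EXP{\|g_H(x,\xi)\|^2}\le C_H^2 .
\]
\end{itemize}
\end{assumption}

Let $R\triangleq C_H/\mu_h$. A call to the \emph{stochastic oracle} at $x\in X$ returns $g_F(x,\xi)$ and $g_H(x,\tilde\xi)$ for fresh independent samples. A call to the \emph{exact oracle} returns $f(x)$, $h(x)$, $g_f(x)$ and $g_h(x)$. A method knows $X,\mu_h,C_F,C_H$ and may choose its queries adaptively and at random. Only oracle calls are counted.

Given a set $\Lambda$ of parameters, a method must return a point $\hat x_\nu$ for each $\nu\in\Lambda$. Let $\Nst$ be the least $N$ such that, for each $X\subset\mathbf R^n$, some method with $N$ stochastic oracle calls achieves
\begin{align}\label{goal}
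\EXP{\|\hat x_\nu-x_\nu^*\|^2}\le\varepsilon^2\qquad\mbox{for all }\nu\in\Lambda
\end{align}
on every problem over $X$ that satisfies Assumption \ref{A1}. Define $\Nex$ in the same way for the exact oracle. Define $\Nsim$ for the stochastic oracle by requiring, in place of \eqref{goal}, that with probability at least $3/4$ all the errors $\|\hat x_\nu-x^*_\nu\|$ are simultaneously at most $\varepsilon$.

\begin{assumption}[{\bf Parameter range}]\label{A2}
The set $\Lambda\subset[\lambda,2\lambda]$ is nonempty, $0<\lambda\le C_F/C_H$, and $0<\varepsilon\le R/108$.
\end{assumption}

Our bounds involve two quantities:
\begin{align}\label{JT}
T\triangleq\left(\frac{C_F}{\lambda\mu_h\varepsilon}\right)^2,\qquad
J\triangleq\mbox{the largest size of a $(\lambda\varepsilon/R)$-separated subset of }\Lambda .
\end{align}
Up to a constant, $T$ is the cost of one solve by the stochastic subgradient method. For $\Lambda=[\lambda,2\lambda]$ we have $J=1+\lfloor R/\varepsilon\rfloor$.

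\begin{remark}[{\bf Normalization}]\label{rem:norm}
Replace $X$ by $X/R$, $f$ by $f(R\,\cdot)/(\lambda\mu_hR^2)$, $h$ by $h(R\,\cdot)/(\mu_hR^2)$, $\nu$ by $\nu/\lambda$, and $\varepsilon$ by $\varepsilon/R$. This preserves $J$, $T$ and the three complexities. Whenever Assumption \ref{A2} is in force, our proofs therefore take
\[
\lambda=\mu_h=C_H=R=1,\qquad \Lambda\subset[1,2],\qquad C_F\ge1,\qquad \varepsilon\le1/108,\qquad T=C_F^2/\varepsilon^2 .
\]
\end{remark}

The next lemma collects standard facts. Part (c) is a form of Proposition 1(a) in \cite{AY}. A proof is included in Appendix \ref{app:basic}.

\begin{lemma}[{\bf Basic estimates}]\label{lem:basic}
Let Assumption \ref{A1} hold, let $x\in X$, and let $\nu,\nu',\gamma>0$.
\begin{itemize}
\item[(a)] The diameter of $X$ is at most $2R$.
\item[(b)] $\phi_\nu(x)-\phi_\nu(x_\nu^*)\ge\frac{\nu\mu_h}{2}\|x-x^*_\nu\|^2$.
\item[(c)] $\|x^*_\nu-x^*_{\nu'}\|\le R|\nu-\nu'|/\min\{\nu,\nu'\}$.
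\item[(d)] The point
\begin{align}\label{step}
x^+\triangleq\Pi_X\big(x-\gamma(g_F(x,\xi)+\nu g_H(x,\tilde\xi))\big)
\end{align}
satisfies $\EXP{\|x^+-x_\nu^*\|^2}\le(1-2\gamma\nu\mu_h)\|x-x_\nu^*\|^2+\gamma^2(C_F+\nu C_H)^2$.
\end{itemize}
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
Three methods supply the upper bounds. The \emph{cold start method} iterates \eqref{step} separately for each $\nu$ on a grid. The Euclidean form of \emph{IR-SMD} obtains $x_{k+1}$ from $x_k$ by \eqref{step} with $\gamma=\gamma_k$ and $\nu=\lambda_k$.

The third method uses the exact oracle on a closed interval $\Lambda$. We state it in the units of Remark \ref{rem:norm}. If $Z$ is the set of all points queried so far, define
\begin{align*}
\hat f(x)&\triangleq\max_{z\in Z}\big\{f(z)+\langle g_f(z),x-z\rangle\big\},\\
\hat h(x)&\triangleq\max_{z\in Z}\big\{h(z)+\langle g_h(z),x-z\rangle+\tfrac12\|x-z\|^2\big\},
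\end{align*}
and $\hat\phi_\nu\triangleq\hat f+\nu\hat h$. Then $\hat\phi_\nu\le\phi_\nu$ on $X$, with equality on $Z$. By Lemma \ref{lem:basic}(a), $\hat h$ is $3$-Lipschitz on $X$. For $\nu\in[1,2]$, the model $\hat\phi_\nu$ is therefore $7C_F$-Lipschitz, and it is $1$-strongly convex. Algorithm \ref{alg} applies the classical center of gravity step \cite{NY} to sublevel sets of this model. Since $f$ and $h$ are modeled separately, every cut stays valid when $\nu$ changes.

\begin{algorithm}[h]
\caption{Center of gravity method along the path}\label{alg}
\begin{algorithmic}
\STATE{\textbf{initialization:} Let $\nu_1<\dots<\nu_K$ be the points $\min\Lambda+i\varepsilon/2$, $i=0,1,\dots$, that lie in $\Lambda$. Set $\eta:=\varepsilon^2/8$. Query any point $u\in X$.}
\FOR{$j=1,\dots,K$}
\WHILE{$\phi_{\nu_j}(u)>\min_X\hat\phi_{\nu_j}+\eta$}
\STATE{Query the centroid $z$ of $P:=\{x\in X:\hat\phi_{\nu_j}(x)\le\phi_{\nu_j}(u)\}$ and update $\hat f,\hat h$.}
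\STATE{If $\phi_{\nu_j}(z)<\phi_{\nu_j}(u)$, set $u:=z$.}
\ENDWHILE
\STATE{Set $\hat x_\nu:=u$ for $\nu\in\Lambda\cap[\nu_j,\nu_j+\varepsilon/2)$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The centroid and the minimum of the model require no oracle calls. We make no claim about the arithmetic cost of computing them.

\section{Convergence analysis}\label{sec:conv}
We first record the cost of cold starts, which is a routine consequence of Lemma \ref{lem:basic}.

\begin{proposition}[{\bf Cold starts}]\label{prop:cold}
Under Assumptions \ref{A1} and \ref{A2}, $\Nex\le\Nst\lesssim JT$ and $\Nsim\lesssim JT\log(2J)$.
\end{proposition}
\begin{proof}
Exact subgradients are a special case of stochastic ones, so $\Nex\le\Nst$. Take a maximal $(\varepsilon/2)$-separated subset of $\Lambda$ as the grid. It has at most $2J$ points, because alternate points are $\varepsilon$-separated. By Lemma \ref{lem:basic}(c), it suffices to reach error $\varepsilon/2$ at each grid point $\nu$.

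Run \eqref{step} with stepsize $1/t$ at step $t\ge1$, and let $e_t$ be the mean squared error after $t$ steps. Lemma \ref{lem:basic}(d) gives $e_t\le(1-2/t)e_{t-1}+9C_F^2/t^2$. By induction, $e_t\le9C_F^2/t$. Hence $\lceil36T\rceil$ steps per grid point give \eqref{goal}.

For $\Nsim$ we use the boosting device of \cite{NY}. By Markov's inequality, a run of ${\cal O}(T)$ steps ends within $\varepsilon/6$ of $x^*_\nu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of ${\cal O}(\log(2J))$ independent runs do so, except with probability $1/(8J)$. In that case some endpoint lies within $\varepsilon/3$ of more than half of the endpoints, and any such endpoint is within $\varepsilon/2$ of $x_\nu^*$. A union bound over the grid completes the proof.
\end{proof}

The analysis of Algorithm \ref{alg} uses two facts about volume. The first is Gr\"unbaum's theorem \cite{Grunbaum}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The second is that a continuous convex function $\varphi$ with minimum $L$ over $X$ satisfies
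\begin{align}\label{dilate}
\vol\{x\in X:\varphi(x)\le L+t\}\le(t/s)^n\vol\{x\in X:\varphi(x)\le L+s\}\qquad\mbox{for }0<s\le t .
\end{align}
Indeed, shrinking the first set by the factor $s/t$ toward a minimizer maps it into the second.

\begin{proposition}[{\bf Amortized cost of Algorithm \ref{alg}}]\label{prop:cog}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\Lambda$ be a closed interval. Algorithm \ref{alg} achieves $\|\hat x_\nu-x_\nu^*\|\le\varepsilon$ for all $\nu\in\Lambda$ with at most $1+24nJ+3n\log(112T)$ exact oracle calls.
\end{proposition}
\begin{proof}
We may assume that $X$ has interior points, since otherwise we work in its affine hull. When stage $j$ ends, $u$ is $\eta$-optimal for $\phi_{\nu_j}$. Thus $\|u-x^*_{\nu_j}\|\le\sqrt{2\eta}=\varepsilon/2$ by Lemma \ref{lem:basic}(b), and Lemma \ref{lem:basic}(c) gives the claimed accuracy.

At any moment of stage $j$, write
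\[
U\triangleq\phi_{\nu_j}(u),\qquad L\triangleq\min_X\hat\phi_{\nu_j},\qquad S\triangleq\{x\in X:\hat\phi_{\nu_j}(x)\le U+\eta\}.
\]
Within a stage the model increases and $U$ decreases, so $P$ and $S$ shrink. The set $S$ always contains $\{x\in X:\hat\phi_{\nu_j}(x)\le L+\eta\}$, and so does $P$ whenever a query is made. The model varies by at most $14C_F$ on $X$, so \eqref{dilate} gives
\begin{align}\label{floor}
\vol\{x\in X:\hat\phi_{\nu_j}(x)\le L+\eta\}\ge\Big(\frac{\eta}{14C_F}\Big)^n\vol X\ge(112T)^{-n}\vol X .
\end{align}
Let $N_j$ be the number of queries in stage $j$. Let $S_j^{\rm in}$ and $S_j^{\rm out}$ denote $S$ at the start and at the end of that stage.

\noindent\textbf{Step 1: Queries reduce the volume.} Consider a query at $z$ and put $g=g_f(z)+\nu_jg_h(z)$. Afterwards $U\le\phi_{\nu_j}(z)$ and $\hat\phi_{\nu_j}(x)\ge\phi_{\nu_j}(z)+\langle g,x-z\rangle$. If $g=0$, the stage ends. Otherwise the new $P$ lies in $\{x:\langle g,x-z\rangle\le0\}$, so its volume is at most $1-1/e$ times that of the old one. By \eqref{floor}, $N_j$ is finite. Just before the last query we have $U+\eta-L\le2(U-L)$, and hence $\vol S\le2^n\vol P$ by \eqref{dilate}. Since the first $P$ is contained in $S_j^{\rm in}$, we obtain
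\begin{align}\label{shrink}
\vol S_j^{\rm out}\le2^n(1-1/e)^{N_j-1}\vol S_j^{\rm in}.
\end{align}
This also holds if $N_j=0$.

\noindent\textbf{Step 2: Changing the parameter restores little volume.} Let $u$, $L$ and the models be those at the end of stage $j<K$, and put $\Delta=\nu_{j+1}-\nu_j=\varepsilon/2$. Take $x\in S^{\rm in}_{j+1}$ and let $s=\hat\phi_{\nu_j}(x)-L$. The models are exact at $u$, so $\hat\phi_{\nu_{j+1}}(x)\le\hat\phi_{\nu_{j+1}}(u)+\eta$ and $\hat\phi_{\nu_j}(u)\le L+\eta$. Therefore
\[
s\le2\eta+\Delta\big(\hat h(u)-\hat h(x)\big)\le2\eta+3\Delta\|x-u\| .
\]
By strong convexity, $x$ and $u$ lie within $\sqrt{2s}$ and $\sqrt{2\eta}$ of the minimizer of $\hat\phi_{\nu_j}$. Using $3\Delta\sqrt{2t}\le t/2+9\Delta^2$ for $t=s$ and $t=\eta$, we get $s\le5\eta+36\Delta^2=77\eta$. Relation \eqref{dilate} now gives
\begin{align}\label{grow}
\vol S_{j+1}^{\rm in}\le77^n\vol S_j^{\rm out}.
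\end{align}

\noindent\textbf{Step 3: Summation.} Chaining \eqref{shrink} and \eqref{grow}, and applying \eqref{floor} at the end, yields
\[
(112T)^{-n}\le154^{nK}(1-1/e)^{\sum_j(N_j-1)} .
\]
Taking logarithms, we obtain $\sum_jN_j\le12nK+3n\log(112T)$. Finally, $K\le2J$.
\end{proof}

We also need \eqref{AYbound} on the boundary $3a+b=2$. The argument of \cite[Proposition 2(c)]{AY} covers this case, and we repeat it in Euclidean form.

\begin{proposition}[{\bf IR-SMD on the boundary}]\label{prop:ir}
Let Assumption \ref{A1} hold, let $0<b<1/2$, and put $\alpha\triangleq\frac23(1-2b)$. With \eqref{schedule} and $a=(2-b)/3$, the iterates of IR-SMD satisfy $\EXP{\|x_k-x^*_{\lambda_k}\|^2}\le Bk^{-\alpha}$ for $k\ge1$, where $B$ depends only on $b,\gamma_0,\lambda_0,\mu_h,C_F,C_H$.
\end{proposition}
\begin{proof}
Let $e_k$ denote the left-hand side and let $s_k=\mu_h\gamma_k\lambda_k$. Since $0<a+b<1$, there is $k_0$ with $2\alpha/k\le s_k\le1/2$ for $k\ge k_0$. Lemma \ref{lem:basic}(c) gives $\|x^*_{\lambda_{k+1}}-x^*_{\lambda_k}\|\le R/k$. By Lemma \ref{lem:basic}(d) and Young's inequality, for $k\ge k_0$,
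\begin{align*}
e_{k+1}&\le(1+s_k)\big((1-2s_k)e_k+\gamma_k^2(C_F+\lambda_0C_H)^2\big)+(1+s_k^{-1})R^2k^{-2}\\
&\le(1-s_k)e_k+Cs_kk^{-\alpha}
\end{align*}
for a constant $C$, because $a-b=2(1-a-b)=\alpha$. Take $B=\max\{2C,4R^2k_0^\alpha\}$. The claim holds for $k\le k_0$ by Lemma \ref{lem:basic}(a). If it holds at some $k\ge k_0$, then $e_{k+1}\le B(1-s_k/2)k^{-\alpha}\le B(k+1)^{-\alpha}$.
\end{proof}

\section{Rate analysis}\label{sec:rate}
In this section $X$ is the unit ball and $H(x,\xi)=h(x)=\frac12\|x\|^2$, so $\mu_h=C_H=1$. Both constructions start from a function that is curved along its path. The curvature leaves room to hide independent information near many points of the path without losing convexity.

We begin with the stochastic oracle in dimension one. Let $\psi:[-1,1]\to[-C_F/2,C_F/2]$ be continuous and nondecreasing, and affine with slope $\kappa>0$ on an interval $I$. Let $\nu_1,\dots,\nu_K\in(0,2\kappa]$, and let $y_j$ satisfy $\psi(y_j)+\nu_jy_j=0$. Suppose that the intervals $(y_j-w,y_j+w)$ are disjoint and contained in $I$. For $\theta\in\{-1,1\}^K$, define $f_\theta$ and $F$ by $f_\theta(0)=0$ and
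\begin{align}\label{tents}
f_\theta'(x)\triangleq\psi(x)+\kappa\sum_{j=1}^K\theta_j\,(w-|x-y_j|)_+,\qquad F(x,\xi)\triangleq f_\theta(x)+\xi x,
\end{align}
where $\xi$ is Gaussian with mean zero and variance $C_F^2/2$. The next lemma is proved in Appendix \ref{app:signs}.

\begin{lemma}[{\bf Signs hidden by noise}]\label{lem:signs}
Each problem \eqref{tents} satisfies Assumption \ref{A1}. Let a method return $\hat x_{\nu_1},\dots,\hat x_{\nu_K}$ after $N$ stochastic oracle calls, and set
\[
\hat\theta_j\triangleq{\rm sign}(y_j-\hat x_{\nu_j}),\qquad \mathcal D\triangleq\frac{4N\kappa^2w^2}{KC_F^2}.
\]
\begin{itemize}
\item[(a)] If $\hat\theta_j\ne\theta_j$, then $|\hat x_{\nu_j}-x^*_{\nu_j}|\ge w/4$.
\item[(b)] If $\mathcal D\le1/2$, then $\hat\theta_j\neq\theta_j$ with probability at least $1/4$ when $\theta$ and $j$ are drawn uniformly and independently.
\item[(c)] If $\hat\theta=\theta$ with probability at least $3/4$ for every $\theta$, then $\mathcal D\ge\frac14\log(4K)$.
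\end{itemize}
\end{lemma}

The next two theorems use the same test parameters. In the units of Remark \ref{rem:norm}, list an $\varepsilon$-separated subset of $\Lambda$ of size $J$ in increasing order. Keep its first element and every $1620$th element after it. This gives $\nu_1<\dots<\nu_K$ with $K\ge J/1620$. Put
\begin{align}\label{points}
w\triangleq9\varepsilon\le\frac1{12},\qquad y_j\triangleq\frac1{4(1+\nu_j)}\in\Big[\frac1{12},\frac18\Big].
\end{align}
For $i\ne j$ we have
\begin{align}\label{separated}
|y_i-y_j|\ge|\nu_i-\nu_j|/36\ge5w .
\end{align}

\begin{theorem}[{\bf Stochastic complexity of the path}]\label{thm:st}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $J,T$ be given by \eqref{JT}. In every dimension $n\ge1$,
\[
\boxed{\ \Nst\asymp JT\qquad\mbox{and}\qquad\Nsim\asymp JT\log(2J).\ }
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop:cold} gives the upper bounds. For the lower bounds it suffices to take $n=1$, since $F$ may depend on the first coordinate only. Let
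\[
\psi(x)=\max\big\{-\tfrac14,\ \min\{x-\tfrac14,0\}\big\},\qquad\kappa=1,\qquad I=[0,\tfrac14].
\]
By \eqref{points} and \eqref{separated}, Lemma \ref{lem:signs} applies with $\mathcal D=324N/(KT)$.

Suppose that $N\le KT/648$. By parts (a) and (b), there are $\theta$ and $j$ for which the mean squared error at $\nu_j$ is at least $w^2/64>\varepsilon^2$. Thus $\Nst>KT/648$.

If all errors are at most $\varepsilon<w/4$, then $\hat\theta=\theta$ by part (a). Part (c) therefore gives $\Nsim\ge KT\log(4K)/1296$. Both claims follow from $K\ge\max\{1,J/1620\}$.
\end{proof}

The problems \eqref{tents} reveal each sign in one exact call. For the exact oracle, we instead replace a quadratic by $K$ of its tangent planes, and attach $m$ hidden signs to each plane. Let
\[
m\triangleq\min\big\{n,\lfloor C_F^2/(4w^2)\rfloor\big\}\ge\min\{n,T/648\}.
\]
Let $v\in\mathbf R^n$ be the unit vector whose first $m$ coordinates equal $m^{-1/2}$. With $y_j$ as in \eqref{points}, set
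\[
\ell_j(x)\triangleq\tfrac12\|x-v/4\|^2-\tfrac12\|x-y_jv\|^2 .
\]
This function is affine, with gradient $(y_j-\frac14)v=-\nu_jy_jv$. For $\theta\in\{-1,1\}^{K\times m}$, define
\begin{align}\label{poly}
f_\theta(x)\triangleq\max_{j\le K,\ t\le m}\big\{\ell_j(x)+w\sqrt m\,\theta_{jt}\,[x-y_jv]_t\big\},\qquad F(x,\xi)\triangleq f_\theta(x).
\end{align}
Every affine piece has gradient norm at most $1/6+C_F/2\le C_F$, so Assumption \ref{A1} holds. We write $\theta_j\in\mathbf R^n$ for the $j$th row of $\theta$, padded with zeros. All rows act on the same coordinates, but the path displays them one at a time.

\begin{lemma}[{\bf The path displays every row}]\label{lem:rows}
For problem \eqref{poly} and each $j\le K$,
\[
x^*_{\nu_j}=y_jv-\frac{w}{\nu_j\sqrt m}\,\theta_j .
\]
\end{lemma}
\begin{proof}
Write the right-hand side as $x=y_jv+d$. Then $\|d\|\le w$, each coordinate of $d$ is at most $w/\sqrt m$ in absolute value, and $x\in X$. At $x$, all $m$ pieces of row $j$ have the value $\ell_j(x)-w^2/\nu_j\ge\ell_j(x)-w^2$.

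Let $i\ne j$ and $s=|y_i-y_j|$. We have
\[
\ell_i(x)-\ell_j(x)=\tfrac12\|d\|^2-\tfrac12\|d+(y_j-y_i)v\|^2\le-\tfrac12s^2+sw,
\]
and $w\sqrt m\,|[x-y_iv]_t|\le sw+w^2$. Since $s\ge5w$ by \eqref{separated}, each piece of row $i$ is at most
\[
\ell_j(x)-\tfrac12s^2+2sw+w^2\le\ell_j(x)-\tfrac32w^2 .
\]
So all pieces of row $j$ are active at $x$. The average of their gradients is $-\nu_jy_jv+w\theta_j/\sqrt m=-\nu_jx$. Hence $0\in\partial\phi_{\nu_j}(x)$.
\end{proof}

\begin{theorem}[{\bf Exact oracle complexity of the path}]\label{thm:ex}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $n\ge1$.
\begin{itemize}
\item[(i)] We have $J\min\{n,T\}\lesssim\Nex\lesssim JT$.
\item[(ii)] If $\Lambda$ is a closed interval, then also $\Nex\lesssim Jn+n\log T$.
\end{itemize}
In particular, if $n\ge T$, or if $\Lambda$ is a closed interval and $J\ge\log T$, then
\[
\boxed{\ \Nex\asymp J\min\{n,T\}.\ }
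\]
\end{theorem}
\begin{proof}
Propositions \ref{prop:cold} and \ref{prop:cog} give the upper bounds. For the lower bound, we specify which subgradient of \eqref{poly} the oracle returns.

Given $x$, sort the pairs $(j,t)$ in decreasing order of
\[
\ell_j(x)+w\sqrt m\,|[x-y_jv]_t| ,
\]
breaking ties by a fixed rule. This number does not depend on $\theta$, and it bounds piece $(j,t)$ from above. Read the signs $\theta_{jt}$ in this order. Stop at the first pair with $\theta_{jt}={\rm sign}([x-y_jv]_t)$, or when no pair is left. The piece at which we stop attains its upper bound, so no unread piece exceeds it. Thus $f_\theta(x)$ is the maximum of the pieces read. The oracle returns this value and the gradient of the first piece read that attains it. Its answer is determined by $x$ and the signs read.

Draw $\theta$ uniformly. Condition on the random choices of the method and on all signs read so far. These determine the next query and its reading order, and the unread signs remain independent and uniform. Each sign read for the first time ends the current call with probability $1/2$. Hence a call reads at most two new signs in expectation. After $N\le Km/4$ calls, the expected number of unread signs is at least $Km/2$.

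If $\theta_{jt}$ is unread, Lemma \ref{lem:rows} shows that $[x^*_{\nu_j}]_t$ has conditional variance $w^2/(\nu_j^2m)\ge w^2/(4m)$. The outputs of the method are determined by the conditioning. Therefore
\[
\frac1K\sum_{j=1}^K\EXP{\|\hat x_{\nu_j}-x^*_{\nu_j}\|^2}\ge\frac1K\cdot\frac{Km}2\cdot\frac{w^2}{4m}=\frac{w^2}8>\varepsilon^2 .
\]
So \eqref{goal} fails for some $\theta$, and $\Nex>Km/4\gtrsim J\min\{n,T\}$.
\end{proof}

For a fixed interval of positive length, $J$ has order $1/\varepsilon$ and $\log T$ has order $\log(1/\varepsilon)$. The condition $J\ge\log T$ then holds for all small $\varepsilon$, regardless of $n$. This gives Table \ref{table1}.

\begin{remark}[{\bf Objective error}]
Suppose that we require $\EXP{\phi_\nu(\hat x_\nu)}-\phi_\nu(x_\nu^*)\le\eta$ on $[\lambda,2\lambda]$, with $\lambda\le C_F/C_H$ fixed and $\eta\to0$. Then the stochastic complexity is $\Theta(\eta^{-3/2})$ and the exact complexity is $\Theta(\eta^{-1/2}\min\{n,1/\eta\})$. The lower bounds follow from Lemma \ref{lem:basic}(b). For the upper bounds, note that in normalized units
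\[
\phi_{\nu'}(x)-\phi_{\nu'}(x^*_{\nu'})\le\phi_\nu(x)-\phi_\nu(x^*_\nu)+|\nu-\nu'|\,\|x-x^*_{\nu'}\| .
\]
By Lemma \ref{lem:basic}(b,c), it suffices to have objective error of order $\eta$ on a grid with spacing of order $\sqrt\eta$. Algorithm \ref{alg} provides this. So do cold starts with ${\cal O}(1/\eta)$ steps each and the weighted averaging of \cite[Theorem 1]{NL}, whose expected objective error after $t$ steps is ${\cal O}(C_F^2/t)$.
\end{remark}

We now return to the schedule \eqref{schedule}. A \emph{tracking method} knows $\{\lambda_k\}$ and outputs a point $x_k$ after $k$ oracle calls, for every $k$. Its queries need not coincide with its outputs.

\begin{theorem}[{\bf The optimal tracking rate}]\label{thm:track}
Fix $\mu_h,C_F,C_H,\lambda_0>0$ and $0<b<1/2$. Let $\lambda_k=\lambda_0(k+1)^{-b}$ and $\alpha=\frac23(1-2b)$. In (ii) and (iii), let $X$ be the ball of radius $R$ about the origin and $h=\frac{\mu_h}2\|x\|^2$.
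\begin{itemize}
\item[(i)] IR-SMD with $a=(2-b)/3$ has $\EXP{\|x_k-x^*_{\lambda_k}\|^2}={\cal O}(k^{-\alpha})$, uniformly over all dimensions and all problems satisfying Assumption \ref{A1}.
\item[(ii)] For all sufficiently large $N$ and every tracking method, some problem satisfying Assumption \ref{A1} has
\[
\max_{N\le k\le2N}\EXP{\|x_k-x^*_{\lambda_k}\|^2}\ge c_bR^2\left(\frac{C_F^2}{C_H^2N\lambda_N^2}\right)^{2/3},
\]
where $c_b>0$ depends only on $b$. The right-hand side has order $N^{-\alpha}$. This holds for the stochastic oracle in every dimension, and for the exact oracle when $n\ge N$.
\item[(iii)] Let $n=1$, and let $\{r_k\}$ be positive with $r_k=o(k^{-\alpha})$. For every tracking method that uses the stochastic oracle, there is a single problem satisfying Assumption \ref{A1} with
\[
\limsup_{k\to\infty}\ \EXP{|x_k-x^*_{\lambda_k}|^2}/r_k=\infty .
\]
\end{itemize}
\end{theorem}
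\begin{proof}
Part (i) is Proposition \ref{prop:ir}. For the other parts, rescale $x$ and the function values so that $\mu_h=C_H=R=1$.

For $N\le k\le2N$ we have $\lambda_N/2\le\lambda_k\le\lambda_N$, and consecutive values differ by at least $b\lambda_N/(6N)$. Given an integer $K\in[1,N]$, put $k_j=N+j\lfloor N/K\rfloor$ for $j=1,\dots,K$. Since $\lfloor N/K\rfloor\ge N/(2K)$,
\begin{align}\label{spacing}
\{\lambda_{k_1},\dots,\lambda_{k_K}\}\ \mbox{ is }\ \frac{b\lambda_N}{12K}\mbox{-separated}.
\end{align}

\noindent(ii) Let $\lambda=\lambda_{2N}$, $\Lambda=\{\lambda_k:N\le k\le2N\}$ and $\varepsilon=c\,(C_F^2/(N\lambda^2))^{1/3}$, with $c>0$ to be chosen. Then $\varepsilon$ has order $N^{-(1-2b)/3}$, and $T$ has order $N^{(2+2b)/3}$. For large $N$, Assumption \ref{A2} holds and $T\le N$. Taking $K=\lfloor b/(12\varepsilon)\rfloor$ in \eqref{spacing} gives $J\ge b/(24\varepsilon)$. Hence
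\[
JT\ge\frac{b\,C_F^2}{24\lambda^2\varepsilon^3}=\frac{bN}{24c^3}.
\]
Choose $c$, depending only on $b$, so that the lower bounds of Theorems \ref{thm:st} and \ref{thm:ex} exceed $2N$. The points $\hat x_{\lambda_k}=x_k$ are obtained with $2N$ calls, so they violate \eqref{goal} on some problem. Since $\lambda\le\lambda_N$, the claim follows.

\noindent(iii) We place infinitely many copies of \eqref{tents} side by side. For $i\ge1$, let $z_i=1-2^{-i}$, and let $I_i=[z_i,z_{i+1}]$, which has length $d_i=2^{-i-1}$. For integers $N_1<N_2<\cdots$, define
\[
\beta_i=\lambda_{N_i},\qquad K_i=\big\lceil(N_i\beta_i^2/C_F^2)^{1/3}\big\rceil,\qquad w_i=\frac{b\,d_i}{144K_i}.
\]
For fixed $i$, $w_i^2$ has order $N_i^{-\alpha}$ as $N_i\to\infty$. We can therefore choose the $N_i$ successively so that
\begin{align}\label{choice}
\beta_1\le C_F/4,\qquad\beta_{i+1}\le\beta_i/16,\qquad w_i^2\ge i\max_{N_i\le k\le2N_i}r_k .
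\end{align}
In particular, $K_i\le N_i$. Let $\psi$ be constant on $[-1,z_1]$ and affine on each $I_i$, with $\psi(z_i)=-2\beta_i$ and $\psi(1)=0$. It is continuous and nondecreasing, and $|\psi|\le C_F/2$. Its slope $\kappa_i$ on $I_i$ lies in $[\beta_i/d_i,\,2\beta_i/d_i]$.

Let $\nu\in[\beta_i/2,\beta_i]$. On $I_i$ we have $\beta_i/4\le\nu y\le\beta_i$, while $-\psi$ decreases from $2\beta_i$ to at most $\beta_i/8$. So the zero $y(\nu)$ of $\psi(y)+\nu y$ lies in $I_i$, at distance at least $d_i/16\ge w_i$ from both endpoints. Moreover,
\[
|y'(\nu)|=\frac{y(\nu)}{\kappa_i+\nu}\ge\frac{d_i}{6\beta_i}.
\]
Apply \eqref{spacing} with $N=N_i$ and $K=K_i$. The zeros corresponding to these $K_i$ parameters are $2w_i$-separated. Hence the construction \eqref{tents} can be carried out on $I_i$ with $w=w_i$. Carry it out on all the intervals at once, with independent uniform signs $\theta$. The resulting $f'_\theta$ is continuous and nondecreasing, and agrees with $\psi$ at each $z_i$. So Assumption \ref{A1} holds for every $\theta$.

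Estimate the signs of block $i$ as in Lemma \ref{lem:signs}, using the outputs $x_{k_1},\dots,x_{k_{K_i}}$. Let $p_i(\theta)\in[0,1]$ be the expected fraction of these estimates that are wrong on problem $\theta$. Conditionally on the signs of the other blocks, Lemma \ref{lem:signs} applies with $2N_i$ calls. Since $\kappa_iw_i\le\beta_i/(144K_i)$, we have
\[
\mathcal D\le\frac{8N_i\beta_i^2}{144^2K_i^3C_F^2}\le\frac12 .
\]
Thus $\EXP{p_i(\theta)}\ge1/4$ for every $i$. By Fatou's lemma applied to $1-p_i$, there is a $\theta$ with $\limsup_ip_i(\theta)\ge1/4$. Fix this $\theta$. For infinitely many $i$ we have $p_i(\theta)\ge1/5$. For each such $i$, Lemma \ref{lem:signs}(a) and \eqref{choice} give a $k\in[N_i,2N_i]$ with
\[
\EXP{|x_k-x^*_{\lambda_k}|^2}\ge w_i^2/80\ge i\,r_k/80 .\qedhere
\]
\end{proof}

\begin{remark}[{\bf Consequences for IR-SMD}]
Let $0<b<1/2$ and $3a+b>2$. Then $r_k=\gamma_k/\lambda_k+k^{-2}$ is $o(k^{-\alpha})$. The term $k^{-2}$ accounts for the shift of index in \eqref{AYbound}, by Lemma \ref{lem:basic}(c). Theorem \ref{thm:track}(iii) thus shows that no stochastic subgradient method satisfies the estimate in \eqref{AYbound} on all problems.

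The schedule of \cite[Theorem 2]{AY} has $a=0.5+\delta/2$ and $b=0.5-\delta$, so it lies in this region. The choice $a=0.5+\delta/3$ still meets the hypotheses of \cite[Theorem 1]{AY}, and it leaves the exponent $\min\{1-a,b\}$ of their inner level rate unchanged. It also gives the optimal tracking rate ${\cal O}(k^{-4\delta/3})$.
\end{remark}

\section{Conclusions}\label{sec:rem}
In the Euclidean black-box model, the path of one convex function can contain as many independent hard problems as its length allows. Under noise or in high dimension, cold starts are therefore optimal up to constants in the worst case. The same obstruction makes $3a+b=2$ the boundary for the tracking estimate of \cite{AY}. With exact information in low dimension, old cuts remove the logarithmic factor from the cost per grid point, and no further saving in order is possible.

These lower bounds concern the path itself. They do not limit the rate of the inner objective in \eqref{def:SL}, or methods that exploit the structure of a particular loss. We have not determined the exact oracle complexity when $n<T$ and $\Lambda$ is either not an interval or so short that $J<\log T$.

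\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\begin{proof}
Jensen's inequality gives $\|g_f\|\le C_F$ and $\|g_h\|\le C_H$. So $f$ and $h$ are Lipschitz on $X$ with these constants, and $x_\nu^*$ exists and is unique.

\noindent(a) For $x,y\in X$, we have $\mu_h\|x-y\|^2\le\langle g_h(x)-g_h(y),x-y\rangle\le2C_H\|x-y\|$.

\noindent(b) This is the quadratic growth of the $\nu\mu_h$-strongly convex function $\phi_\nu$ about its minimizer over $X$.

\noindent(c) Add (b) for the pair $(\nu,x^*_{\nu'})$ to (b) for the pair $(\nu',x^*_\nu)$. This gives
\[
\tfrac12(\nu+\nu')\mu_h\|x_\nu^*-x^*_{\nu'}\|^2\le(\nu-\nu')\big(h(x^*_{\nu'})-h(x^*_\nu)\big)\le|\nu-\nu'|\,C_H\|x_\nu^*-x^*_{\nu'}\| .
\]

\noindent(d) Strong convexity and (b) give $\langle g_f(x)+\nu g_h(x),x-x_\nu^*\rangle\ge\nu\mu_h\|x-x_\nu^*\|^2$. Minkowski's inequality gives $\EXP{\|g_F+\nu g_H\|^2}\le(C_F+\nu C_H)^2$. Since $\Pi_X$ is nonexpansive, the claim follows by expanding the square.
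\end{proof}

\subsection{Proof of Lemma \ref{lem:signs}}\label{app:signs}
\begin{proof}
On $I$, the slopes of $f'_\theta$ are $0$, $\kappa$ or $2\kappa$. Outside the intervals $(y_j-w,y_j+w)$ it equals $\psi$. So $f'_\theta$ is nondecreasing, $F(\cdot,\xi)$ is convex, and $|f'_\theta|\le C_F/2$. Hence $\EXP{g_F^2}\le C_F^2/4+C_F^2/2$, and Assumption \ref{A1} holds.

\noindent(a) For $|d|\le w$ we have $\phi'_{\nu_j}(y_j+d)=(\kappa+\nu_j)d+\kappa\theta_j(w-|d|)$. Therefore
\[
x^*_{\nu_j}=y_j-\theta_j\frac{\kappa w}{2\kappa+\nu_j}.
\]
This point is at least $w/4$ away from $y_j$, because $\nu_j\le2\kappa$. If $\hat\theta_j\ne\theta_j$, then $y_j$ lies between $\hat x_{\nu_j}$ and $x^*_{\nu_j}$.

\noindent(b) Let $\mathbf P_\theta$ be the law of the transcript, including the random choices of the method. Let $\theta^j$ be $\theta$ with its $j$th sign reversed. At a query $z$, the answers under $\theta$ and $\theta^j$ are Gaussian with variance $C_F^2/2$, and their means differ by $2\kappa(w-|z-y_j|)_+$. If $z_1,\dots,z_N$ are the queries, the chain rule for the Kullback--Leibler divergence gives
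\[
\frac1K\sum_{j=1}^K{\rm KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta^j})
=\frac{4\kappa^2}{KC_F^2}\,\mathsf E_\theta\Big[\sum_{t=1}^N\sum_{j=1}^K(w-|z_t-y_j|)_+^2\Big]\le\mathcal D ,
\]
since each query lies in at most one of the intervals.

Draw $\theta$ and $j$ uniformly and independently. Let $\mathbf P$ and $\mathbf Q$ be the joint laws of $\theta$, $j$ and the transcript, when the transcript is drawn from $\mathbf P_\theta$ and from $\mathbf P_{\theta^j}$, respectively. Then ${\rm KL}(\mathbf P\,\|\,\mathbf Q)\le\mathcal D$. Replacing $\theta$ by $\theta^j$ shows that $\mathbf Q(\hat\theta_j\ne\theta_j)=1-\mathbf P(\hat\theta_j\ne\theta_j)$. Pinsker's inequality now gives
\[
1-2\,\mathbf P(\hat\theta_j\ne\theta_j)\le\sqrt{\mathcal D/2}\le1/2 .
\]

\noindent(c) We have $\mathbf P(\hat\theta=\theta)\ge3/4$. Under $\mathbf P$, the index $j$ is independent of $(\theta,\hat\theta)$, and at most one index satisfies $\hat\theta=\theta^j$. Hence
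\[
\mathbf Q(\hat\theta=\theta)=\mathbf P(\hat\theta=\theta^j)\le\frac{\mathbf P(\hat\theta\ne\theta)}K\le\frac1{4K}.
\]
The data processing inequality for the event $\{\hat\theta=\theta\}$ gives $\mathcal D\ge\frac34\log(4K)-\log2\ge\frac14\log(4K)$.
\end{proof}
\end{document}
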